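# Pairwise Lotteries and the Optimal Regret of Truthful Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study prediction with expert advice when the experts are forward-looking and choose their reports to maximize their chance of being selected later. For $N$ experts and $T$ rounds, the best published exactly truthful mechanism has regret $O(\sqrt{TN}\log T)$, and $\Omega(\sqrt{TN})$ has been conjectured to be necessary. We show that the minimax regret is $\Theta(\min\{T,\sqrt T\log N\})$ for all $N\ge2$ and $T\ge1$. The bounds match up to constants, so the cost of truthfulness is at most a factor of order $\sqrt{\log N}$, however long the horizon. Our mechanism moves probability between pairs of experts whose scores have been replaced by Bernoulli lotteries. Two path-dependent corrections prevent the resulting bias from accumulating over time.

## 1 Introduction

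When a learning system rewards the advisors it follows, the advisors have a reason to influence what it learns. A forecaster who wants to be ranked first may do better by exaggerating than by reporting honestly, even under a proper loss (Lichtendahl and Winkler, 2007). The learner wants each expert to optimize an expected score, whereas the expert optimizes a selection probability, which depends non-linearly on everyone's scores.

Several ways to align these goals are known. Following Roughgarden and Schrijvers (2017), Freeman et al. (2020) obtained exact truthfulness and regret $O(\sqrt{T\log N})$ for experts who care only about the next round. For experts who look further ahead, Frongillo et al. (2021) obtained this rate with approximate truthfulness. Komiyama et al. (2025), building on the event lotteries of Witkowski et al. (2023), gave the first no-regret mechanism that is exactly truthful for such experts. It uses just one expert's score from each round, and its regret is $O(\sqrt{TN}\log T)$. They conjectured that regret of order $\sqrt{TN}$ is unavoidable.

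Must exact truthfulness cost a polynomial in $N$? Must it worsen the dependence on $T$? We answer both questions in the negative and identify the optimal rate. In §2 we state matching upper and lower bounds. In §3 we construct the mechanism from pairwise lotteries (§3.1), a sequence of learning rates (§3.2), and two corrections that control the bias (§3.3). Proofs are in §B. The main limitation is computational: the mechanism is explicit, but we do not give an efficient exact sampler for it. As in the work just cited, we assume that beliefs are independent across rounds.

## 2 Truthful Online Learning

### 2.1 Preliminaries

**Basic notation.** We write $e_i$ for the $i$th coordinate vector and $[u]_c$ for the projection of $u$ onto $[-c,c]$. For a sequence $y$, let $\Delta y_t=y_{t+1}-y_t$ and $\mathrm{TV}(y)=\sum_t|\Delta y_t|$, with $\mathrm{TV}_B$ the restriction to an interval $B$. The symbols $c$, $C$, $\lesssim$, $\asymp$ and $O(\cdot)$ refer to absolute positive constants.

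**Scores and regret.** In round $t$, each expert $i\in[N]$ reports $r_{it}\in[0,1]$, and an outcome $y_t\in\{0,1\}$ is revealed. Fix a strictly proper loss $\ell$ with values in $[0,1]$. Define scores $s_{it}=1-\ell(r_{it},y_t)$ and totals $L_t=\sum_{v\le t}s_v\in\mathbb R^N$.

A *mechanism* computes a probability vector $\pi_t$ from the first $t$ rounds, for $0\le t\le T$. An expert drawn from $\pi_t$ is paid, and is followed in round $t+1$. The regret is
$$\mathrm{Reg}_T=\max_i L_{T,i}-\sum_{t=0}^{T-1}\langle\pi_t,s_{t+1}\rangle .$$

**Beliefs and truthfulness.** A *belief* of expert $i$ is a distribution under which the pairs $(y_t,r_{-i,t})$ are independent across rounds. Within a round, the other experts' reports may be correlated with the outcome. Let $b_{it}$ be the probability assigned to $y_t=1$.

A mechanism is *truthful* if, for every expert $i$, every belief, every $v<t\le T$ and every history of the first $v$ rounds, the reports $(b_{i,v+1},\dots,b_{it})$ maximize $\mathbf E[\pi_{t,i}]$. It is *strictly truthful* if the maximizer is unique. The latter is the "Online IC-BI" property of Komiyama et al. (2025). Under honest reporting, $\mathrm{Reg}_T$ is the regret against the best expert's beliefs.

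### 2.2 What does truthfulness cost?

We first recall the existing guarantee in our notation.

**Theorem 1** (Komiyama et al., 2025, Thms. 1–2). *For $T\ge N$, there is a strictly truthful mechanism with regret $O(\sqrt{TN}\log T)$.*

Our main result replaces $\sqrt N$ by $\log N$ and removes the factor $\log T$.

**Theorem 2** (Upper bound). *For all $N\ge2$ and $T\ge1$, there is a strictly truthful mechanism such that, on every sequence of reports and outcomes,*
$$\mathrm{Reg}_T\le C\sqrt T\log N .$$

Together with the trivial bound $T$, this cannot be improved.

**Theorem 3** (Lower bound). *There is $c_\ell>0$, depending only on the loss, such that for all $N\ge2$ and $T\ge1$, every truthful mechanism has*
$$\mathrm{Reg}_T\ge c_\ell\min\{T,\sqrt T\log N\}$$
*on some sequence of reports and outcomes.*

**Remark 4** (Unknown horizon). For $2^k\le t<2^{k+1}$, use a freshly started copy of our mechanism with probability $1-2^{-k}$. Otherwise use a copy tuned to horizon $2^{k+1}$ and given the entire history. The second copy keeps truthfulness strict and adds $O(1)$ regret per epoch. Theorem 2 therefore holds at all horizons simultaneously.

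## 3 An Optimal Mechanism

One question guides this section: *how can we use nearly all the scores from a round without distorting anyone's incentives?*

### 3.1 Pairwise lotteries

Say that a function of the scores has *slope $A$ in $s_{iv}$* if it equals $As_{iv}+A'$, where $A$ depends only on rounds other than $v$ and $A'$ does not depend on $s_{iv}$.

**Proposition 5** (Positive slopes suffice). *If $\pi_{t,i}$ has a positive slope in $s_{iv}$ for all $i$ and $v\le t$, then the mechanism is strictly truthful.*

The expectation of any function of a Bernoulli variable is affine in its mean. This fact underlies binarized scoring rules (Hossain and Okui, 2013), event lotteries (Witkowski et al., 2023), and the collapse of learning criteria under the zero-one loss (Holland, 2024, §2.3.1). We apply it to two experts at a time.

For $j\ne k$, let $\mathbf E_{jk}$ denote expectation over independent vectors $\tilde s_1,\tilde s_2,\dots$, where $\tilde s_t$ takes each of the following forms with probability $1/3$:
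$$3\,\mathrm{Bernoulli}(s_{jt})\,e_j,\qquad 3\,\mathrm{Bernoulli}(s_{kt})\,e_k,\qquad 3\sum_{l\notin\{j,k\}}s_{lt}e_l .$$
Then $\mathbf E_{jk}\tilde s_t=s_t$. For any function $h$ of these vectors and $i\in\{j,k\}$, conditioning on round $v$ shows that $\mathbf E_{jk}h$ has slope
$$\tfrac13\,\mathbf E_{jk}\big[h|_{\tilde s_v=3e_i}-h|_{\tilde s_v=0}\big] \tag{1}$$
in $s_{iv}$.

A *transfer* is a sequence of vectors
$$g_t=\sum_{j\ne k}\mathbf E_{jk}\big[h_{jk,t}(\tilde s_1,\dots,\tilde s_t)\big]\,(e_j-e_k). \tag{2}$$
Its coordinates sum to zero. Since $g_{t,i}$ involves only pairs containing $i$, it has a slope in each $s_{iv}$.

### 3.2 Moving between learning rates

Fix $\eta>0$, and put $\sigma=\eta\sqrt T$ and $x_t=\eta L_t$. Define
$$p_i(x)=\frac{\exp(x_i)}{\sum_l\exp(x_l)},\qquad q(x)=p(x/2),\qquad \chi_i=p_i(1-p_i)+q_i(1-q_i).$$
The next result gives a transfer that approximately turns $q$ into $p$, at a cumulative cost with no logarithmic dependence on $T$.

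**Proposition 6** (Doubling the learning rate). *There is an absolute $\sigma_0\in(0,1]$ such that, if $T$ is a power of two and $\sigma\le\sigma_0$, some transfer $(g_t)_{0\le t<T}$ has the following properties. Write $R_t=g_t-(p-q)(x_t)$.*

*(a) $|R_{t,i}|\le C\sigma^2(p_i+q_i)(x_t)$.*

*(b) For $v\le t$ and $x^\circ=x_t-\eta s_v$, the slope of $g_{t,i}$ in $s_{iv}$ is at least*
$$\tfrac13\big[(p_i-q_i)(x^\circ+3\eta e_i)-(p_i-q_i)(x^\circ)\big]-C\sigma^2\eta\,\chi_i(x^\circ).$$

*(c) $\sum_{t<T}\langle R_t,s_{t+1}\rangle\ge-C\sigma^2\eta^{-1}\log N$ for every score sequence.*

Let $g^{(m)}$ be this transfer for $\eta_m=\kappa2^{-m}/\sqrt T$, where $\kappa$ is a small absolute constant. Our mechanism is
$$\pi_t=\frac1N\mathbf 1+\sum_{m\ge0}(1-3^{-m-1})\,g^{(m)}_t. \tag{3}$$
Starting from the uniform distribution, it moves probability to successively sharper exponential weights. At each stage it leaves behind enough probability to absorb the errors.

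### 3.3 Controlling the accumulated bias

We now define the transfer in Proposition 6. Fix $j\ne k$ and write
$$\tilde x_t=\eta\sum_{v\le t}\tilde s_v,\qquad D_l=x_j-x_l,\qquad \tilde D_l=\tilde x_j-\tilde x_l,\qquad a=p_jq_k .$$
Since $\sum_{j\ne k}p_jq_k(e_j-e_k)=p-q$, a first attempt is $h_{jk,t}=a(\tilde x_t)$. This satisfies (a) and (b). However, its bias has order $\sigma^2$, which is a constant, and (a) alone allows linear regret.

We add two corrections. The first profits when score differences move quickly. The second learns to cancel the bias when they do not.

**Stops and lazy copies.** For a real sequence $y$ starting at time $t_0$, define the *stop* of width $c$, its *overflow*, and the *lazy copy* of $y$ by
$$u_{t_0}=0,\quad u_{t+1}=[u_t+\Delta y_t]_c,\qquad o_t=\Delta y_t-\Delta u_t,\qquad z_t=y_t-u_t .$$
Thus $\Delta z_t=o_t$ and $|o_t|\le|\Delta y_t|$. The stop is non-decreasing in each increment of $y$. The map $y\mapsto z$ is 1-Lipschitz in the supremum norm, because $z_{t+1}$ is the projection of $z_t$ onto $[y_{t+1}-c,y_{t+1}+c]$.

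**Lazy weights.** For $P\in\{p,q\}$ and $l\ne j$, put $P_l^-=P_l/(1-P_j)$, which does not depend on $x_j$. Evaluate $\log(P_j/(1-P_j))$ and $\log P_l^-$ along $\tilde x$. Let $\hat\alpha$ and $\hat\alpha_l$ be their lazy copies of width 1, started at time 0, and set
$$\hat P_j=\frac1{1+\exp(-\hat\alpha)},\qquad \hat P_l=(1-\hat P_j)\exp(\hat\alpha_l).$$
For a product $M$ of coordinates of $p$ and $q$, let $\hat M$ be the same product of lazy weights. For the products of bounded degree used below, $\hat M_t\asymp M(\tilde x_t)$.

**Blocks.** Let $T=2^n$. At depth $d\in\{0,\dots,n\}$, divide $[0,T]$ into $2^d$ equal blocks. A block is written $B=[t_0,t_2]$, with midpoint $t_1$. For a small absolute $\varepsilon\le1/8$, set $\sigma_0=\varepsilon/20$ and
$$d_0=\lceil4\log_2N\rceil,\qquad \tau_d=2^{(d-d_0)_+/18},\qquad c_d=\varepsilon\,2^{-d/2}\tau_d .$$

**Following fast movements.** On each block of depth $d$, let $\tilde u^d$ be the stop of $\tilde D_k$ with width $c_d/4$, restarted at $t_0$. Using at each depth the block with $t_0\le t<t_2$, define
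$$\Psi_{d,t}(u)=\frac{\big(u^2+64\eta^2(t_2-t)\big)^2}{c_d^2},\qquad \hat w=\hat p_j(\hat p_k+\hat q_k),\qquad H_t=\hat w_t\sum_{d=0}^n\Psi_{d,t}'(\tilde u^d_t).$$

**Learning small correlations.** Index $2N$ features by $\beta\in\{p,q\}\times[N]$, with
$$M_{(p,l)}=ap_l,\quad \phi_{(p,l)}(x)=x_j-x_l,\qquad M_{(q,l)}=aq_l,\quad\phi_{(q,l)}(x)=\tfrac12(x_k-x_l).$$
Direct differentiation gives
$$\nabla a(x)\cdot x'=\sum_\beta M_\beta(x)\,\phi_\beta(x'). \tag{4}$$
For a block of depth $d<n$, put
$$\Phi_{\beta,B}=[\phi_\beta(\tilde x_{t_1}-\tilde x_{t_0})]_{2c_d},\qquad Y_B=[\tilde D_{k,t_2}-\tilde D_{k,t_1}]_{2c_d}.$$
At each depth start from $\theta=0$, and pass from $B$ to the next block $B^+$ by
$$\theta_{\beta,B^+}=\big[\theta_{\beta,B}+c_d^{-3/2}\Phi_{\beta,B}Y_B\big]_1 .$$
Define $Z_t=\sum_B\sum_\beta\hat M_{\beta,t}\,\theta_{\beta,B}\Phi_{\beta,B}$, where $B$ ranges over blocks with $d_0\le d<n$ and $t_1\le t<t_2$.

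The transfer in Proposition 6 is (2) with
$$h_{jk,t}=a(\tilde x_t)+\sigma^2(\Lambda_1H_t+\Lambda_2Z_t),$$
where $\Lambda_1$ and $\Lambda_2$ are absolute constants chosen in §B.4.

## 4 Concluding Remarks

With forward-looking experts, exact truthfulness changes the minimax regret from $\sqrt{T\log N}$ to $\sqrt T\log N$, with both rates capped at $T$. A constant relative bias in the selection probabilities turns out to be affordable. Its effect at the first $O(\log N)$ time scales fits within the regret bound, and at finer scales it can be learned and cancelled. Finding a simpler mechanism with an efficient exact sampler and practical constants remains open.

## A Additional Notes

**Transfers and lotteries.** Keeping total payments fixed through additive transfers goes back to competitive scoring rules (Kilgour and Gerchak, 2004). The lottery of Komiyama et al. (2025) draws one of $N$ candidates in each round. Ours draws one of three cases, and is specific to the pair of experts affected.

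**Pathwise methods.** Stops and lazy copies are the classical stop and play operators (Krasnosel'skii and Pokrovskii, 1989). The expansion in Step 3 of §B.4 follows the pattern of Young (1936) and Lyons (1998). That a trader can profit from paths which are too irregular is a theme of Vovk (2008) and Perkowski and Prömel (2016). Step 4 uses the argument of Zinkevich (2003) for moving comparators. We prove the versions we need.

## B Proofs

### B.1 Truthfulness and regret

*Proof of Proposition 5.* Replace the expert's reports by honest ones, one round at a time. By independence across rounds, the replacement in round $v$ changes $\mathbf E\pi_{t,i}$ by
$$\mathbf E[A]\cdot\mathbf E[\ell(r_{iv},y_v)-\ell(b_{iv},y_v)].$$
This is positive unless $r_{iv}=b_{iv}$. ∎

*Proof of Theorem 2, given Proposition 6.* Pad the game with zero scores up to a power of two in $(T,2T]$, and call this horizon $T$. Write $p^{(m)}_t=p(\eta_mL_t)$ and $\lambda_m=2\cdot3^{-m-1}$, so that $\sum_m\lambda_m=1$. The series (3) converges geometrically, and $p^{(m)}_t$ tends to the uniform vector. Summation by parts gives
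$$\pi_t=\sum_m\lambda_mp_t^{(m)}+\sum_m(1-3^{-m-1})R_t^{(m)} .$$

The coordinates of $\pi_t$ sum to one by (2). By (a),
$$\pi_{t,i}\ge\sum_m(\lambda_m-C\kappa^24^{-m})\,p^{(m)}_{t,i},$$
which is positive for small $\kappa$.

The leading terms in (b) telescope in the same way. Writing $\bar p_m=p_i(\eta_m(L_t-s_v))$, the slope of $\pi_{t,i}$ in $s_{iv}$ is therefore at least
$$\sum_m(c\lambda_m-C\kappa^24^{-m})\,\eta_m\,\bar p_m(1-\bar p_m)>0 .$$
Proposition 5 gives strict truthfulness.

Exponential weights with rate $\eta$ has regret at most $\eta^{-1}\log N+\eta T/8$ on scores in $[0,1]$ (Cesa-Bianchi and Lugosi, 2006, Thm. 2.2). Combining this with (c),
$$\mathrm{Reg}_T\le\sum_m\lambda_m\Big(\frac{\log N}{\eta_m}+\frac{\eta_mT}8\Big)+C\sum_m\eta_mT\log N\lesssim\sqrt T\log N. \qquad∎$$

### B.2 Two auxiliary estimates

Fix $j\ne k$, and write $\mathbf E=\mathbf E_{jk}$ and $\xi_t=\tilde x_t-x_t$. The functions of $x$ below are invariant under common shifts, so we also regard them as functions of $(D_i)_{i\ne j}$. We write $\partial_i$ for the derivative in $D_i$.

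A *monomial* is a product of a bounded number of factors $P_l$ or $P^-_l$, where $P\in\{p,q\}$. It is *plain* if it has no factor $P_l^-$. For $i\ne j$ define
$$\nu_i^{P_j}=P_i,\qquad \nu_i^{P_l}=\mathbf 1\{i=l\}+P_i^-\quad(l\ne j).$$
For plain $M$, let $\nu^M$ be the sum of these vectors over its factors. Then $|\partial_iM|\le M\nu_i^M$ and $\sum_i\nu_i^M\lesssim1$.

Let $\mathcal M_{jk}$ consist of $p_jp_k$, $a$, and all the $M_\beta$. Since $\sum_lP_l\nu_i^{P_l}\le3P_i$, we have
$$\sum_{k\ne j}\sum_{M\in\mathcal M_{jk}}M\lesssim p_j,\qquad \sum_{k\ne j}\sum_{M\in\mathcal M_{jk}}M\nu^M_i\lesssim w_{ji}:=p_j(p_i+q_i). \tag{5}$$

**Lemma 7.** *Every monomial changes by at most a constant factor under perturbations of $x$ of supremum norm $O(1)$, and*
$$\|M(x+\xi_t)\|_{L^2}\lesssim M(x),\qquad \mathbf E[1/M(x+\xi_t)]\lesssim1/M(x).$$
*For plain $M$, the function $f^M_t(x)=\sigma^{-2}(\mathbf EM(x+\xi_t)-M(x))$ satisfies*
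$$|f_t^M|\lesssim M,\quad |f^M_{t+1}-f^M_t|\lesssim M/T,\quad|\partial_if^M_t|\lesssim M\nu_i^M,\quad|\nabla^2f^M_t[x',x']|\lesssim M\|x'\|_\infty^2 .$$
*The same holds if one round is omitted from $\xi_t$.*

*Proof.* The first claim follows from the definition of $p$. Let $P$ be one of $p,q,p^-,q^-$, with corresponding rate $\lambda\in\{1,1/2\}$. The ratio $\rho=P_l(x+\xi)/P_l(x)$ satisfies
$$\rho^{-1}=\sum_iP_i(x)\exp(\lambda(\xi_i-\xi_l)),\qquad \rho\le\sum_iP_i(x)\exp(\lambda(\xi_l-\xi_i)),$$
the latter by Jensen's inequality. Each $\xi_i-\xi_l$ is a sum of at most $T$ independent centered terms bounded by $4\eta$. Since $\sigma\le1$, Hoeffding's lemma and Minkowski's inequality bound every fixed moment of $\rho^{\pm1}$. Hölder's inequality handles products.

The increment $\Delta\xi_t$ is centered and independent of $\xi_t$, and $|\nabla^2M[x',x']|\lesssim M\|x'\|_\infty^2$. Taylor's theorem gives
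$$|\mathbf EM(x+\xi_{t+1})-\mathbf EM(x+\xi_t)|\lesssim\eta^2M(x).$$
As $f^M_0=0$, the first two bounds on $f^M$ follow. For the other two, note that $M\mapsto f_t^M$ is linear and commutes with differentiation. The derivatives of $M$ are signed sums of plain monomials whose absolute values sum to at most the stated bounds. ∎

**Lemma 8.** *Let $o$ be the overflow of $y$ for a stop of width $c$ on $B=[t_0,t_2]$. Suppose that $|y-z'|\le c/2$ on $B$ and $z'_{t_0}=y_{t_0}$. Then for any weights $W_t\ge0$,*
$$\sum_{t_0\le t<t_2}W_t|o_t|\le3\sum_{t_0\le t<t_2}W_t|\Delta z'_t|+3c\,\mathrm{TV}_B(W).$$

*Proof.* Let $E=z'-z$, so that $E_{t_0}=0$ and $|E|\le3c/2$. If $o_t\ne0$, then $u_{t+1}=c\,\mathrm{sign}(o_t)$. Using $o_t=\Delta z'_t-\Delta E_t$, we obtain
$$\tfrac c2|o_t|\le E_{t+1}o_t\le\tfrac{3c}2|\Delta z'_t|+\tfrac12(E_t^2-E_{t+1}^2).$$
Multiply by $2W_t/c$ and sum by parts. ∎

### B.3 Proof of Proposition 6(a) and (b)

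We have $\sum_dc_d\lesssim1$, $|\Psi'_{d,t}(\tilde u^d_t)|\lesssim c_d$ and $|\Phi_{\beta,B}|\le2c_d$. Lemma 7 therefore gives $|\mathbf Eh_{jk,t}-a(x_t)|\lesssim\sigma^2w_{jk}(x_t)$. Summing over the pairs containing $i$ proves (a).

For (b) we use
$$q_i(1-p_i)\le2\chi_i,\qquad p_i(1-q_i)(1-p_i+q_i)\le\chi_i,\qquad p_i(1-q_i)\le N\chi_i. \tag{6}$$
The middle inequality follows by expanding the last factor. If $q_i\ge1/2$, then $i$ is a leader, so $p_i\ge q_i$ and the other two hold. If $q_i<1/2$, the first is clear. In that case $\sum_{l\ne i}\exp((x_l-x_i)/2)>1$, so Cauchy–Schwarz gives $1-p_i\ge1/N$, which proves the third.

By (1), we must compare two sampled paths that differ by $3\eta e_i$ from time $v$ onward. We bound each change using the weights at $\tilde x_t$. Lemma 7 replaces these by the weights at $x^\circ$ when we take expectations. Here $1-P_i$ is treated as the sum of monomials $\sum_{l\neq i}P_l$.

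*The term $a$.* If $i=j$, its derivative in $x_i$ is $a(1-p_i-q_i/2)$. If $i=k$, it is $a((1-q_i)/2-p_i)$. Integrate these derivatives over the displacement, apply the bound on $f^M$, and sum over partners using (6). This gives the leading term in (b), with error $O(\sigma^2\eta\chi_i)$.

*The term $H$.* Each $\Psi'_{d,t}(\tilde u^d_t)$ is non-decreasing in every increment of $\tilde x_j-\tilde x_k$. Its change therefore favors $i$, whether $i=j$ or $i=k$. It remains to bound the change in $\hat w$.

If $i=k$, this change is $O(\eta\hat w)$. Summing over $j$ gives $O(\eta(1-p_i)(p_i+q_i))=O(\eta\chi_i)$.

If $i=j$, the sequences $\hat\alpha_l$ are unchanged and each $\hat\alpha$ changes by at most $3\eta$. The change in $\hat w$ is then at most
$$C\eta\big[p_ip_k+p_iq_k(1-p_i+q_i)\big].$$
This also sums to $O(\eta\chi_i)$.

*The term $Z$.* At depth $d$, round $v$ affects the product $\Phi_{\beta,B}Y_B$ of just one block, by $O(\eta c_d)$. Projection is non-expansive, so every $\theta$ at this depth changes by $O(\eta c_d^{-1/2})$. The changes in $\theta$ and $\hat M_\beta$ thus contribute at most
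$$C\eta\,a\sum_{d\ge d_0}c_d^{1/2}\lesssim\eta\,a/N .$$
By the first and third inequalities in (6), these sum to $O(\eta\chi_i)$.

A factor $\Phi_{\beta,B}$ appearing in $Z_t$ changes only if $t_0\le v-1<t_1\le t<t_2$. At most one block, over all depths, satisfies this. Its contribution is $O(\eta M_\beta)$ for each feature involving $x_i$. If $i=k$, the total is $O(\eta q_i(1-p_i))$. If $i=j$, the relevant features are $(p,l)$ for $l\ne j$ and $(q,j)$, with total $O(\eta p_i(1-q_i)(1-p_i+q_i))$. Both totals are $O(\eta\chi_i)$, which proves (b). ∎

### B.4 Proof of Proposition 6(c)

Write $f_t=f^a_t$ and $f_t^\beta=f_t^{M_\beta}$. Then
$$\frac{\eta}{\sigma^2}\sum_t\langle R_t,s_{t+1}\rangle=\mathcal F+\Lambda_1\mathcal H+\Lambda_2\mathcal Z,$$
where $\mathcal F$, $\mathcal H$ and $\mathcal Z$ are the sums over $j\ne k$ and $t<T$ of $f_t(x_t)\Delta D_{k,t}$, $\mathbf E[H_t]\Delta D_{k,t}$ and $\mathbf E[Z_t]\Delta D_{k,t}$, respectively. We must bound this from below by $-Cd_0$.

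For each $j$ and $i\ne j$, apply the stop of width $c_d$ to the *true* sequence $D_i$ on each block of depth $d$. Denote the stop, overflow and lazy copy by $u^d_i$, $o^d_i$ and $z^d_i$. At the right endpoint of a block, we use their values before restarting. Define
$$\Omega_d=\sum_{j\ne i}\sum_tw_{ji}(x_t)|o^d_{i,t}|,\qquad\Omega=\sum_dc_d\Omega_d,\qquad V=\sum_{j\ne k}\sum_{M\in\mathcal M_{jk}}\mathbf E_{jk}\mathrm{TV}(\hat M).$$
In Steps 1 and 2, constants are independent of $\varepsilon$.

**Step 1: $V\lesssim1+\Omega_0$.** Fix $(j,k)$. For $i\ne j$, let $J_i$ be the least depth at which the noise $\tilde D_i-D_i$ stays within $\varepsilon/2$ of its starting value on every block. Depth $n$ qualifies, since $4\eta\le\varepsilon/2$.

Let $\zeta_i$ interpolate the noise linearly between the endpoints of these blocks. It is within $\varepsilon$ of the noise, and $|\Delta\zeta_{i,t}|\le\min\{4\eta,2^{J_i}/T\}$. The maximal Azuma inequality gives $\mathbf P(J_i>d)\le2^{d+1}\exp(-3\cdot2^d)$. Hence $\|\Delta\zeta_{i,t}\|_{L^2}\lesssim1/T$.

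The path $\bar z=z^0+\zeta$ starts at zero and is within $2\varepsilon$ of $\tilde D$ in each coordinate. Let $y$ be one of the functions $\log(P_j/(1-P_j))$ or $\log P_l^-$ used to define $\hat M$, and let $\hat y$ be its lazy copy. Then $|y(\bar z)-y(\tilde D)|\le4\varepsilon\le1/2$.

The contribution of $\hat y$ to $|\Delta\hat M_t|$ is at most $CW_t|\Delta\hat y_t|$. Here we take $W=(M(1-P_j))(\bar z)$ if $y$ comes from a factor $P_j$, and $W=M(\bar z)$ otherwise. The partial derivatives of the two kinds of $y$ are bounded by $P_i^-$ and $\mathbf 1\{i=l\}+P_i^-$, respectively. Since $(1-P_j)P_i^-=P_i$, in every case
$$W_t|y(\bar z_{t+1})-y(\bar z_t)|+|\Delta W_t|\lesssim\sum_i(M\nu_i^M)(\tilde x_t)\,|\Delta\bar z_{i,t}| .$$
Apply Lemma 8 with $z'=y(\bar z)$, and then Lemma 7 and Cauchy–Schwarz. This gives
$$\mathbf E\,\mathrm{TV}(\hat M)\lesssim\sum_t\sum_i(M\nu_i^M)(x_t)\big(|o^0_{i,t}|+1/T\big).$$
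Summing with (5) proves the claim.

**Step 2: $\mathcal H\ge c\Omega-Cd_0$.** Fix a block of depth $d$, a time $t_0\le t<t_2$, and $|\delta|\le3\eta$. Put
$$U=u^2+64\eta^2(t_2-t),\qquad Q=64\eta^2-\delta^2\in[55\eta^2,64\eta^2].$$
Then $(2u\delta-Q)^2\le108\eta^2u^2+\frac32Q^2\le2UQ$, so
$$\Psi_{d,t+1}(u+\delta)=c_d^{-2}(U+2u\delta-Q)^2\le\Psi_{d,t}(u)+\Psi_{d,t}'(u)\,\delta .$$
For $|u|\ge c_d/4$ we have $|\Psi'_{d,t+1}(u)|\ge c_d/16$. Writing $\tilde o$ for the overflow associated with $\tilde u^d$, it follows that
$$\Psi'_{d,t}(\tilde u^d_t)\Delta\tilde D_{k,t}\ge\Psi_{d,t+1}(\tilde u^d_{t+1})-\Psi_{d,t}(\tilde u^d_t)+\tfrac{c_d}{16}|\tilde o_t| .$$
On the block, $0\le\Psi_{d,t}(\tilde u^d_t)\lesssim c_d^2$ and $\Psi_{d,t_0}(0)\le2^{-d}\tau_d^{-2}$. Summation by parts gives
$$\sum_t\hat w_t\Psi'_{d,t}(\tilde u^d_t)\Delta\tilde D_{k,t}\ge\frac{c_d}{16}\sum_t\hat w_t|\tilde o_t|-2^{-d}\tau_d^{-2}\hat w_{t_0}-Cc_d^2\,\mathrm{TV}_B(\hat w). \tag{7}$$

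Let $\mathcal G$ be the event that $\tilde D_k-D_k$ stays within $c_d/4$ of its value at $t_0$ on this block. Kolmogorov's inequality gives $\mathbf P(\mathcal G)\ge1-144\sigma^2/\varepsilon^2\ge1/2$. On $\mathcal G$, a translate of the lazy copy of $\tilde D_k$ starts at $D_{k,t_0}$ and stays within $c_d/2$ of $D_k$. Lemma 8 gives
$$\mathbf 1_{\mathcal G}\sum_t\hat w_t|o^d_{k,t}|\le3\sum_t\hat w_t|\tilde o_t|+3c_d\mathrm{TV}_B(\hat w).$$
By Cauchy–Schwarz and Lemma 7,
$$\mathbf E[\mathbf 1_{\mathcal G}\hat w_t]\ge\mathbf P(\mathcal G)^2/\mathbf E[1/\hat w_t]\gtrsim w_{jk}(x_t).$$

Now $\mathbf E[H_t]\Delta D_{k,t}=\mathbf E[H_t\Delta\tilde D_{k,t}]$. Also $\sum_d\tau_d^{-2}\lesssim d_0$ and $\sum_dc_d^2\lesssim\varepsilon^2$. Taking expectations in (7) and summing over blocks and pairs yields
$$\mathcal H\ge c\Omega-Cd_0-C\varepsilon^2V.$$
Since $\Omega\ge\varepsilon\Omega_0$, Step 1 lets us absorb the last term by choosing $\varepsilon$ small. We now fix $\varepsilon$, so that $V\lesssim1+\Omega$ and $2^{-d}\lesssim c_d^2$.

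**Step 3: expanding the bias.** Fix $(j,k)$. For a block $B$ of depth $d<n$, define
$$X_B^M=\sum_{t_0\le t<t_2}\sum_i(M\nu_i^M)(x_t)\big(|o^d_{i,t}|+|o^{d+1}_{i,t}|\big),\qquad X_B=\sum_{M\in\mathcal M_{jk}}X^M_B .$$
By (5), the sum of $X_B$ over all pairs and all blocks of depth $d$ is $O(\Omega_d+\Omega_{d+1})$. By Lemma 7, for any fixed $v$, the variations of $M(z^d_t)$ and $f^M_v(z^d_t)$ on $B$ are $O(X_B^M)$. The same holds for $z^{d+1}$ on either half of $B$.

Put $F^d_t=f_{t_0}(z^d_t)$ for $t_0\le t<t_2$, and $S_d=\sum_tF^d_t\Delta D_{k,t}$. Then $S_0=0$ because $f_0=0$, while $S_n$ is this pair's contribution to $\mathcal F$.

Let $G_t=F_t^{d+1}-F_t^d$, so that $|G_t|\lesssim c_da(x_t)$. On either half $[t',t'']$ of $B$, write $u=u_k^{d+1}$ and $o=o_k^{d+1}$. Summation by parts gives
$$\sum_{t'\le t<t''}G_t\Delta D_{k,t}=G_{t'}u_{t''}+\sum_{t'\le t<t''}G_to_t+\sum_{t'<t<t''}(G_t-G_{t-1})(u_{t''}-u_t). \tag{8}$$
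The last two sums are $O(c_dX_B)$. On the left half, $G_{t_0}=0$. On the right half, (4) and Lemma 7 give
$$G_{t_1}=f_{t_1}(x_{t_1})-f_{t_0}(z^d_{t_1})=\sum_\beta f^\beta_{t_0}(z^d_{t_1})\,\phi_\beta(u^d_{t_1})+O\big(c_d^2a(x_{t_1})\big).$$
Here $\phi_\beta$ is written in the coordinates $D$, so $|\phi_\beta(u^d_{t_1})|\le c_d$.

Set $A_{\beta,B}=f^\beta_{t_0}(x_{t_0})$. Using the variation bound for $f_{t_0}^\beta$, the contribution of $B$ to $S_{d+1}-S_d$ is
$$\sum_\beta A_{\beta,B}\,\phi_\beta(u^d_{t_1})\,u^{d+1}_{k,t_2}+O\big(c_d^3a(x_{t_1})+c_dX_B\big). \tag{9}$$

We next replace the stops by observable quantities. For $\beta=(P,l)$, let $O_\beta$ be the total absolute overflow on $B$, at depths $d$ and $d+1$, of the coordinates in $\{k,l\}\setminus\{j\}$.

Before clipping, each of $\Phi_{\beta,B}$ and $Y_B$ is a sum of three terms: the corresponding stop term in (9), a term bounded by $O_\beta$, and a centered noise $\xi'$. The noise satisfies
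$$\mathbf E(|\xi'|-c_d)_+\le c_d^{-3}\,\mathbf E|\xi'|^4\lesssim c_d\tau_d^{-4}.$$
Consequently
$$|\mathbf E\Phi_{\beta,B}-\phi_\beta(u^d_{t_1})|+|\mathbf EY_B-u^{d+1}_{k,t_2}|\lesssim\min\{c_d,O_\beta\}+c_d\tau_d^{-4}. \tag{10}$$
Moreover, $M_\beta(x_{t_0})\le\min_{t\in B}M_\beta(z_t^d)+\mathrm{TV}_B(M_\beta(z^d))$, and $\nu_i^{M_\beta}\ge1$ for $i\in\{k,l\}\setminus\{j\}$. Hence
$$M_\beta(x_{t_0})\min\{c_d,O_\beta\}\lesssim X_B^{M_\beta}. \tag{11}$$

Combine (9)–(11) and sum over pairs, blocks and depths. We use
$$\sum_d2^dc_d^3\lesssim1,\qquad\sum_d2^dc_d^2\tau_d^{-4}\lesssim d_0 .$$
At each depth $d<d_0$, the main terms total $O(2^dc_d^2)=O(1)$. Therefore
$$\mathcal F\ge\mathcal A-C(d_0+\Omega),\qquad \mathcal A=\sum_{j\ne k}\ \sum_{B:\,d_0\le d<n}\ \sum_\beta A_{\beta,B}\,\mathbf E\Phi_{\beta,B}\,\mathbf EY_B . \tag{12}$$

**Step 4: cancelling $\mathcal A$.** Fix $(j,k)$, a feature $\beta$ and a depth $d_0\le d<n$. Drop the index $\beta$, and put $W_B=\hat M_{t_0}$.

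Apply identity (8) on the right half of $B$, with $\hat M$ in place of $G$, and multiply by $\theta_B\Phi_B$. The variable $Y_B$ is independent of the samples up to $t_1$. By (10) and (11), the contribution of $B$ to $\mathcal Z$ is
$$\mathbf E[W_B\theta_B\Phi_BY_B]+O\big(c_dX^M_B+c_d^2\,\mathbf E\,\mathrm{TV}_B(\hat M)+c_d^2\tau_d^{-4}M(x_{t_0})\big). \tag{13}$$
Summed over all indices, these errors are $O(d_0+\Omega)$.

Define the deterministic comparator $\theta_B^*=-A_B/(\Lambda_2\mathbf EW_B)$. By Lemma 7, we can fix an absolute $\Lambda_2\ge1$ such that $|\theta^*_B|\le1$. The variables $W_B$, $\Phi_B$ and $Y_B$ depend on disjoint rounds, so
$$\Lambda_2\,\mathbf E[W_B\theta_B^*\Phi_BY_B]=-A_B\,\mathbf E\Phi_B\,\mathbf EY_B . \tag{14}$$

Non-expansiveness of projection and $|\Phi_BY_B|\le4c_d^2$ give
$$(\theta^*_B-\theta_B)\Phi_BY_B\le\tfrac12c_d^{3/2}\big[(\theta_B-\theta_B^*)^2-(\theta_{B^+}-\theta^*_B)^2\big]+8c_d^{5/2}.$$
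Multiply by $W_B$ and sum by parts over the blocks of depth $d$:
$$\sum_BW_B(\theta^*_B-\theta_B)\Phi_BY_B\lesssim c_d^{3/2}\Big(\hat M_0+\mathrm{TV}(\hat M)+\sum_BW_B|\theta^*_{B^+}-\theta^*_B|\Big)+c_d^{5/2}\sum_BW_B . \tag{15}$$
Terms involving $\theta^*_{B^+}$ are omitted for the last block. By the definition of $\theta^*$,
$$\mathbf E[W_B]\,|\theta^*_{B^+}-\theta^*_B|\le|A_{B^+}-A_B|+\mathbf E|W_{B^+}-W_B| .$$
Passing from $x_{t_0}$ along $z^d$ and then to $x_{t_2}$, Lemma 7 gives $|A_{B^+}-A_B|\lesssim X_B^M+c_dM(x_{t_2})$.

The expectation of the right side of (15), summed over pairs and features, is therefore at most
$$Cc_d^{3/2}(1+V+\Omega_d+\Omega_{d+1})+C2^dc_d^{5/2}.$$
Since $2^dc_d^{5/2}\le2^{-d/9}$, the sum over depths is $O(1+\Omega)$. With (13) and (14), we conclude that
$$\Lambda_2\mathcal Z\ge-\mathcal A-C(d_0+\Omega).$$

Adding (12) gives $\mathcal F+\Lambda_2\mathcal Z\ge-C(d_0+\Omega)$. By Step 2, a sufficiently large absolute $\Lambda_1$ removes the term $\Omega$. As $d_0\lesssim\log N$, this proves (c). ∎

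### B.5 Proof of Theorem 3

**An invariance property.** Suppose that rounds are i.i.d. with finite support and that each outcome $y$ is a fair coin. Suppose also that expert $i$ is *informed* with probability $\mu$, independently of $y$. She reports $y$ if informed and $1/2$ otherwise. Let $\omega$ denote the other experts' reports. We claim that under a truthful mechanism, $\mathbf E\pi_{t,i}$ depends only on $\mu$ and the law of $(y,\omega)$.

Take two such laws that agree in these respects, and pass from one to the other one round at a time. Fix the round being changed, and condition on expert $i$'s reports in all other rounds. Those rounds remain independent, and each of her reports equals the conditional probability of its outcome. Let $\varphi(r,y,\omega)$ be her conditional selection probability as a function of the fixed round. By truthfulness, for *any* law of $(y,\omega)$ in this round, $\mathbf E\varphi(r,y,\omega)$ is maximized at $r=\mathbf P(y=1)$.

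Fix $\omega_0$ and $\omega$, and consider laws supported on $(0,\omega_0)$ and $(1,\omega)$. For $1/2\le r<r'\le1$, put
$$I_\omega=\varphi(r',1,\omega)-\varphi(r,1,\omega),\qquad J=\varphi(r,0,\omega_0)-\varphi(r',0,\omega_0).$$
Optimality at $r$ and at $r'$ gives
$$\frac{1-r'}{r'}J\le I_\omega\le\frac{1-r}{r}J .$$
Thus $J\ge0$ and $|I_\omega-I_{\omega'}|\le4(r'-r)J$ for all $\omega,\omega'$. Sum over a partition of $[1/2,1]$ and let its mesh tend to zero. It follows that
$$K_1=\varphi(1,1,\omega)-\varphi(1/2,1,\omega)$$
does not depend on $\omega$. By symmetry, neither does $K_0=\varphi(0,0,\omega)-\varphi(1/2,0,\omega)$.

Her expected selection probability is therefore $\mathbf E\varphi(1/2,y,\omega)+\mu(K_0+K_1)/2$. This is the same under both laws, which proves the claim.

**The hard instance.** Put
$$\gamma=\frac1{20\sqrt T},\qquad K=\min\{\lfloor\log_9(N/2)\rfloor,\lfloor\sqrt T\rfloor\}.$$
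Draw a uniform hidden sign $G$. Independently give each expert a uniform sign $G_i$ and a skill $k_i\in\{0,\dots,K\}$, with $\mathbf P(k_i=k)\propto9^{-k}$.

In each round, independently draw a fair outcome and a sign $U_t$ with mean $2\gamma G$. Given $U_t$, the experts are independently informed with probabilities $\gamma k_i+(1+G_iU_t)/4$, and report as above.

Call $i$ *favored* if $G_i=G$, and define her *level* as $k_i+\mathbf 1\{G_i=G\}$. Averaged over $U_t$, her probability of being informed is $1/4-\gamma/2+\gamma\cdot\text{level}$.

Condition on $G$ and on the other experts' signs and skills. By the invariance property, expert $i$'s selection probability depends on her own sign and skill only through her level. Given any positive level, she is favored with probability at least $9/10$. Summing over experts, at every time
$$\mathbf P(\text{the selected expert is favored})\ge\tfrac9{10}\,\mathbf P(\text{her level is positive}).$$

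Given all the signs $G_i$ and skills $k_i$, the data depend on $G$ only through $(U_t)$. The two laws of this sequence have Kullback–Leibler divergence at most $9\gamma^2T$. By Pinsker's inequality, their total variation distance is below $0.11$. The selected expert's sign thus equals $G$ with probability at most $0.555$. It follows that her level is zero with probability at least $1/3$.

With probability at least $3/4$, some expert has level at least $\max\{K,1\}$. Indeed, for $K=0$ the failure probability is $2^{-N}$. For $K\ge1$ it is at most $\exp(-\frac89N9^{-K})\le\exp(-16/9)<1/4$. The expected gap between the highest level and the selected level is therefore at least $\max\{K,1\}/12$.

Being informed improves the expected score by
$$\Gamma=\tfrac12\sum_{y\in\{0,1\}}\big(\ell(1/2,y)-\ell(y,y)\big)>0.$$
Given the signs and skills, each round is independent of the selection made for it. Comparing with an expert of highest level gives
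$$\mathbf E\,\mathrm{Reg}_T\ge\frac{\Gamma\gamma T}{12}\max\{K,1\}\ge c\,\Gamma\min\{T,\sqrt T\log N\}.$$
Some realization has at least this regret. ∎
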